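# The multi-terminal vertex separator problem: Limits of Total Dual Integrality and Polytope Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V\cup T,E)$ be a graph with terminal set $T$, and let $P(G,T)$ be the convex hull of the subsets of $V$ whose deletion disconnects the terminals from one another. Magnouche, Mahjoub and Martin gave totally dual integral (TDI) systems for this polytope in two classes of graphs, and composed it along 1-sums. We prove three limits on extending these results. First, already with three terminals, it is coNP-hard to decide whether five known families of inequalities describe $P(G,T)$. It is even NP-hard to distinguish graphs having a 0/1 TDI system with right-hand sides at most 3 from graphs that need coefficients, and extended formulations, of size $2^{|V|^{1/4}}$. Then, we characterize the pieces whose minimal TDI system stays TDI when composed with that of a 4-cycle, and show that recognizing them is coNP-hard. Any two such pieces compose to a TDI system. Finally, a $k$-sum multiplies the extension complexity by a factor $O(2^k)$, and by $2^{k-o(k)}$ for some graphs with four terminals. With three terminals there is no exponential loss.

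*Keywords:* Vertex separator problem, total dual integrality, recognition, clique cutset, extension complexity

## 1. Introduction

A polyhedral study of a hard problem often follows a set plan. One finds valid inequalities, proves that they suffice in some basic graphs, and glues these graphs along small cutsets. The final aim is to recognize all the graphs in which the inequalities suffice. We determine where this plan stops for the following problem.

**The multi-terminal vertex separator problem**

Let $G=(V\cup T,E)$ be a simple graph, where $T$ is the set of *terminals*. A *separator* is a set $S\subseteq V$ that meets every path between two distinct terminals. The problem, also known as node multiway cut, asks for a separator of minimum weight. The convex hull of the incidence vectors of separators is denoted by $P(G,T)$.

**Literature review**

Jost and Naves [12] show that the terminal path inequalities describe $P(G,T)$ exactly when they are TDI, and that this can be tested in polynomial time. Cornaz et al. [7] add the star tree, clique star, terminal cycle and terminal tree inequalities. We call these, together with the terminal path inequalities, the *five families*. Magnouche, Mahjoub and Martin [16] give TDI systems for star trees and clique stars, and describe the polytope of a 1-sum from those of its pieces. They ask in which graphs the five families suffice, when the composition of TDI systems is TDI, and whether the composition extends to $k$-sums.

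Testing integrality or total dual integrality is hard for general systems [8, 17] and for $\{0,\frac12\}$-closures [3]. For systems attached to a graph it can be easy. For instance, edge and triangle inequalities describe the vertex cover polytope exactly in $K_4$-free perfect graphs, which can be recognized in polynomial time [4].

For the stable set polytope, composition along a clique is a mere juxtaposition of systems [5]; other cutsets are treated in [6]. Lower bounds in terms of treewidth are known for extension complexity [10] and, under the Strong Exponential Time Hypothesis, for the time needed to solve node multiway cut [9]. They do not address a single sum of two easy pieces.

**Our contributions**

We give a limit for each of the three questions of [16].

1. With three terminals, deciding whether the five families suffice is coNP-hard (Theorem 2.4.1). So the Jost–Naves test for right-hand side 1 has no analogue for right-hand side 2, unless P = NP. Adding inequalities does not help: it is NP-hard to distinguish a 0/1 TDI system with right-hand sides at most 3 from extension complexity $2^{|V|^{1/4}}$ (Theorem 2.4.2).
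2. The composition of two minimal TDI systems along a 1-sum is TDI if the auxiliary nodes have coefficients at most 1. A piece violating this condition already fails with a 4-cycle (Theorem 3.2.1). The condition is coNP-hard to test, and no polynomial in the sizes of the two systems bounds the size of a TDI system for the sum (Corollary 3.3.1).
3. The worst-case cost of a $k$-sum, in extension complexity, is a factor $2^{k\pm o(k)}$. It is attained with four terminals, and not with three (Theorems 4.1.1 and 4.2.2).

The first result starts from Bienstock's theorem on induced paths [2]. It also uses two classical operations on stable set polytopes, substitution [5] and odd subdivision [20]. The third result rests on the lower bounds of [13, 14]; what is new is their realization by two easy pieces.

**Organization of the paper**

Section 2 introduces switch graphs and proves the recognition results. Section 3 deals with 1-sums and Section 4 with $k$-sums. We end this section with the notation.

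**Notations and definitions**

We assume that no two terminals are adjacent or have a common neighbour. A neighbour of terminal $t_i$ is said to have *colour* $i$. The nodes outside a given separator are *kept*. We write $x(W)=\sum_{v\in W}x(v)$, and $\tau(c)$ for the minimum $c$-weight of a separator. The inequalities $0\le x(v)\le 1$ are *trivial*.

A *covering inequality* is a valid inequality $ax\ge\beta$ with $a\in\mathbb Z_+^V$ and $\beta$ a positive integer. A member of the five families is a covering inequality defined by a subgraph with $h\le|T|$ terminals. Its right-hand side is $h-1$, or $\lceil h/2\rceil$ for a terminal cycle.

For $c\in\mathbb Z_+^V$, a *$c$-packing* is a multiset of covering inequalities whose coefficient vectors sum to at most $c$. Its *value* is the sum of the right-hand sides, and is at most $\tau(c)$. A set $\Sigma$ of covering inequalities is a *TDI description* of $G$ if, for every $c\in\mathbb Z_+^V$, some $c$-packing from $\Sigma$ has value $\tau(c)$. Equivalently, $\Sigma$ and $x\ge0$ form a TDI system defining $P(G,T)+\mathbb R_+^V$, as in [16]. Then $\Sigma$ and the trivial inequalities describe $P(G,T)$.

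The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. We write $\mathrm{xc}(G)$ for $\mathrm{xc}(P(G,T))$, and use the following standard facts.

- (E1) Taking a face or an affine image does not increase $\mathrm{xc}$, and $\mathrm{xc}(P\times P')\le \mathrm{xc}(P)+\mathrm{xc}(P')$.
- (E2) For polytopes $P_i$, we have $\mathrm{xc}(\mathrm{conv}\bigcup_iP_i)\le\sum_i(\mathrm{xc}(P_i)+1)$ [1].
- (E3) With two terminals, the terminal path inequalities are a TDI description, by Menger's theorem. Shortest path potentials then give $\mathrm{xc}(G)=O(|V|+|E|)$. This holds even if the two terminals have common neighbours.

Finally, $VC(F)$ denotes the vertex cover polytope of a graph $F$.

## 2. $P(G,T)$ in switch graphs

### 2.1. Switch graphs

Let $R$ be a graph with four distinct nodes $\hat p,\hat q,\hat r,\hat s$. We say that $R$ is *linked* if it has a $\hat p\hat s$-path and an $\hat r\hat q$-path that are disjoint and have no edge between them. Otherwise $R$ is *locked*.

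**Theorem 2.1.1** ([2]; see also the proof of [15, Lemma 2.2]) *Deciding whether $R$ is linked is NP-complete.*

A *switch* consists of a copy of $R$, five further nodes $p,q,r,s,z$, and the edges
$$p\hat p,\quad q\hat q,\quad r\hat r,\quad s\hat s,\quad zr,\quad zs .$$
Nodes $p$ and $q$ are its *ports*. A *route* is a path from $\{p,r\}$ to $\{q,s\}$ whose internal nodes lie in the copy of $R$.

A *switch graph* over $R$ is built from a bipartite graph $B$ with classes $U_1,U_2$ and a list of pairs $(p_e,q_e)\in U_1\times U_2$. For each pair we add a switch with ports $p_e,q_e$, all its other nodes being new. We then add three terminals:

- $t_1$, adjacent to $U_1$ and to all the nodes $r$;
- $t_2$, adjacent to $U_2$ and to all the nodes $s$;
- $t_3$, adjacent to all the nodes $z$.

Every path between distinct terminals contains two nodes of different colours with only uncoloured nonterminal nodes between them. Hence *a set is a separator if and only if it meets every edge of $B$, every edge $zr$ or $zs$, and every route*.

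Consider the following inequalities.

$$x(L)\ge 1 \qquad L \text{ a route, an edge of } B, \text{ or an edge } zr \text{ or } zs, \tag{1}$$
$$x(L)+x(z)\ge 2\qquad L\text{ an } rs\text{-route}, \tag{2}$$
$$x(L)+x(L')+x(z)\ge 3\qquad L \text{ a } ps\text{-route},\ L'\text{ an } rq\text{-route}. \tag{3}$$

In (2) and (3) all the nodes belong to one switch. In (3) we require that $L$ and $L'$ be disjoint and that an edge join their interiors.

Inequalities (1) are terminal path inequalities, and (2) are terminal cycle inequalities with three terminals. Inequalities (3) are valid too. This is clear for a separator containing $z$. Any other separator contains $r$, $s$, and a node of a $pq$-route inside $(L\cup L')\setminus\{r,s\}$.

We will use two switch graphs.

- In $G_\circ(R)$, the graph $B$ is a single edge $pq$, and there is one switch, with ports $p,q$.
- In $G_N(R)$, we have $U_1=\{p_1,\dots,p_N\}$ and $U_2=\{q_{ij}:1\le i<j\le N\}$. For all $i<j$ there is a switch with ports $p_i,q_{ij}$, and an edge $q_{ij}p_j$ of $B$.

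### 2.2. Polytopes

We first show that the polytope is complicated when $R$ is linked. We need two lemmas.

**Lemma 2.2.1** *For every $j\ge1$ there is a graph $F_j$ on $4j+1$ nodes such that $VC(F_j)$ has a facet with integer coefficients, among them $1$ and $2^{j-1}$. Graph $F_1$ is a 5-cycle $C$, with facet $y(C)\ge3$.*

**Proof** Let $F_0$ be one node of weight 1. Obtain $F_{j+1}$ from $F_j$ by adding a path $v_1v_2v_3v_4$ of nodes of weight $2^j$, and joining $v_1$ and $v_4$ to all of $F_j$. By induction, the maximum weight of a stable set of $F_j$ is $2^j$.

The optimal stable sets of $F_{j+1}$ include $\{v_1,v_3\}$, $\{v_1,v_4\}$ and $\{v_2,v_4\}$. They also include $I\cup\{v_2\}$ and $I\cup\{v_3\}$ for every optimal $I$ in $F_j$. A linear form vanishing on all these sets vanishes on $v_1,\dots,v_4$ and on every such $I$. By induction it is zero. Thus the weights define a facet of the stable set polytope, and complementing gives the result. ■

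**Lemma 2.2.2** *Let $\varphi$ be an injective affine map with integer coefficients that sends $VC(F)$ onto a face of $P(G,T)$. Let $\alpha y\ge\beta$ be a facet of $VC(F)$ with coprime integer coefficients. Then every integer system describing $P(G,T)$ contains an inequality $ax\ge b$ such that*
$$a\varphi(y)-b=\lambda(\alpha y-\beta)\quad\text{for all } y,$$
*where $\lambda$ is a positive integer.*

**Proof** As $VC(F)$ is full-dimensional, the range of $\varphi$ is the affine hull of the face. So $\varphi^{-1}(P(G,T))=VC(F)$. Substituting $x=\varphi(y)$ therefore gives an integer system describing $VC(F)$. It contains a positive multiple of $\alpha y\ge\beta$, and the multiplier is an integer by coprimality. ■

**Proposition 2.2.1** *Suppose that $R$ is linked.*

*(a) The polytope of $G_\circ(R)$ is not described by the trivial inequalities and the covering inequalities with right-hand side at most 2.*

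*(b) For every graph $F$ on $\{1,\dots,N\}$, there is a map $\varphi$ as in Lemma 2.2.2 from $VC(F)$ onto a face of the polytope of $G_N(R)$. The only coordinate of $\varphi(y)$ that depends on $y_N$ is $x(p_N)=y_N$.*

**Proof** Fix two paths showing that $R$ is linked. To *open* a switch, set $x=0$ on these two paths and $x=1$ on the rest of its copy of $R$. This defines a face. The two paths are disjoint and have no edge between them, so on this face the conditions imposed by the switch reduce to
$$x(p)+x(s)\ge1,\quad x(s)+x(z)\ge1,\quad x(z)+x(r)\ge1,\quad x(r)+x(q)\ge1. \tag{4}$$

(a) Open the switch. Together with the edge $pq$, conditions (4) give the vertex cover polytope of the 5-cycle $C=pszrq$. Apply Lemma 2.2.2 to its facet $y(C)\ge3$. The resulting inequality $ax\ge b$ involves at least five variables, so it is not trivial. If it is a covering inequality, then $b=3\lambda+a\varphi(0)\ge3$.

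(b) If $ij\notin E(F)$, set $x=1$ on all nodes of the corresponding switch except $p_i$. If $ij\in E(F)$, open the switch and impose equality in (4). We obtain a face. Writing $y_i=x(p_i)$, each open switch has
$$x(s)=x(r)=1-y_i,\qquad x(z)=x(q_{ij})=y_i .$$
The only remaining conditions come from the edges $q_{ij}p_j$ with $ij\in E(F)$, and they read $y_i+y_j\ge1$. The last assertion holds because $p_N$ is not a port. ■

### 2.3. Total Dual Integrality

In this subsection $R$ is locked. Thus, for any $ps$-route and $rq$-route of a switch, the interiors intersect or are joined by an edge. In particular, their nodes contain an $rs$-route, which avoids $p$ and $q$.

By a *single switch* we mean the switch graph with one switch in which $B$ consists of the two ports and has no edge.

**Lemma 2.3.1** *Inequalities (1)–(3) are a TDI description of a single switch.*

**Proof** Let $c\in\mathbb Z_+^V$. Let $\kappa$ be the largest number of routes in a $c$-packing, and $\kappa'$ the largest number of $pq$-routes. By Menger's theorem, some set of weight $\kappa$ meets all routes, and some set of weight $\kappa'$ meets all $pq$-routes. Hence
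$$\tau(c)\le\min\{\kappa+c(z),\ \kappa'+c(r)+c(s)\}. \tag{5}$$

For a packing of routes, denote by $n_{pq},n_{ps},n_{rq},n_{rs}$ the numbers of routes of each kind.

**Claim 1** *There is a $c$-packing of $\kappa$ routes in which every $ps$-route is disjoint from every $rq$-route, and $n_{pq}+\min\{n_{ps},n_{rq}\}\ge\kappa'$.*

*Proof of Claim 1.* View routes as flow paths in the network with node capacities $c$, sources $p,r$ and sinks $q,s$. Start from an integer flow of value $\kappa'$ from $p$ to $q$, and augment it to a maximum flow. An augmentation never decreases the flow leaving a source or entering a sink. Decomposing into routes, we get
$$n_{pq}+n_{ps}\ge\kappa',\qquad n_{pq}+n_{rq}\ge\kappa'.$$
If a $ps$-route and an $rq$-route share a node, exchange their tails there and remove any cycles. This gives a $pq$-route and an $rs$-route, and leaves both sums unchanged. Since $n_{ps}$ decreases, the process ends. ◊

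Take such a packing. Form $m=\min\{n_{ps},n_{rq}\}$ disjoint pairs, each consisting of a $ps$-route and an $rq$-route. As $R$ is locked, each pair defines an inequality (3). Each of the following operations uses one unit of $c(z)$ and raises the value by one:

- replace an $rs$-route by its inequality (2);
- replace a pair by its inequality (3);
- add the edge $zr$ or $zs$, using a spare unit of $c(r)$ or $c(s)$.

Ignoring the capacity of $z$, the number of available operations is
$$n_{rs}+m+(c(r)-n_{rs}-n_{rq})+(c(s)-n_{rs}-n_{ps})=c(r)+c(s)+n_{pq}+m-\kappa .$$
By Claim 1, this is at least $c(r)+c(s)+\kappa'-\kappa$. Performing as many operations as $c(z)$ allows, we reach the bound (5). ■

**Lemma 2.3.2** *Let $S$ be a set of non-port nodes of a single switch. If $S\cup\{p,q\}$ is a separator, then so is $S\cup\{p\}$ or $S\cup\{q\}$.*

**Proof** Otherwise $S$ misses an $rq$-route and a $ps$-route. Their nodes contain an $rs$-route, which misses $S\cup\{p,q\}$. This is a contradiction. ■

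**Theorem 2.3.1** *Let $G$ be a switch graph over a locked graph $R$. Then (1)–(3) are a TDI description of $G$, and $\mathrm{xc}(G)=O(|V|+|E|)$.*

**Proof** Let $c\in\mathbb Z_+^V$. For a switch $e$ and a set $X$ of its ports, let $g_e(X)$ be the least weight of a set $S$ of non-port nodes such that $S\cup X$ is a separator of that single switch. Put
$$g_e^0=g_e(\{p_e,q_e\}),\qquad \alpha_e=g_e(\{q_e\})-g_e^0,\qquad \beta_e=g_e(\{p_e\})-g_e^0,$$
$$\gamma_e=g_e(\emptyset)-g_e^0-\alpha_e-\beta_e .$$
Since $g_e$ is nonincreasing, $\alpha_e$ and $\beta_e$ lie between $0$ and $g_e(\emptyset)-g_e^0$. By Lemma 2.3.2, one of them is zero. Therefore $\gamma_e\ge0$.

Minimizing first inside each switch, we obtain
$$\tau(c)=\sum_e g_e^0+\min_X\Big(c(X)+\sum_{e:\,p_e\notin X}\alpha_e+\sum_{e:\,q_e\notin X}\beta_e+\sum_{e:\,p_e,q_e\notin X}\gamma_e\Big), \tag{6}$$
where $X$ ranges over the vertex covers of $B$.

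Build a network on $U_1\cup U_2$, with node capacities $c$, a source $o$ and a sink $o'$. It has arcs of infinite capacity from $o$ to $U_1$, from $U_2$ to $o'$, and from $U_1$ to $U_2$ along the edges of $B$. For each switch $e$ it also has arcs $p_eo'$, $oq_e$ and $p_eq_e$, of capacities $\alpha_e$, $\beta_e$ and $\gamma_e$. The minimum in (6) is the capacity of a minimum cut. Take an integer flow of that value, and let $a_e,b_e,f_e$ be its values on the three arcs of $e$.

In switch $e$, give the ports $p_e$ and $q_e$ the weights $a_e+f_e$ and $b_e+f_e$, and keep the other weights. According as a separator of this switch contains no port, only $p_e$, only $q_e$, or both, its weight is at least $g_e^0$ plus
$$\alpha_e+\beta_e+\gamma_e,\qquad a_e+f_e+\beta_e,\qquad b_e+f_e+\alpha_e,\qquad a_e+b_e+2f_e .$$
By Lemma 2.3.1, the switch thus has a packing of value at least $g_e^0+a_e+b_e+f_e$. Take all these packings, and each edge of $B$ with multiplicity equal to its flow. The node capacities of the network ensure that this is a $c$-packing. By (6), its value is at least $\tau(c)$.

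It follows that $P(G,T)$ is given by the trivial inequalities, the edges of $B$, and the polytopes of the single switches. Each of the latter is the convex hull of its faces $x(z)=1$ and $x(r)=x(s)=1$. Both faces are two-terminal separator polytopes, so (E2) and (E3) give the bound on $\mathrm{xc}(G)$. ■

**Corollary 2.3.1** *If $R$ is locked, then (1) and (2) are a TDI description of $G_\circ(R)$.*

**Proof** In a packing, replace each inequality (3) by the edge $pq$ and the inequality (2) of an $rs$-route inside $(L\cup L')\setminus\{p,q\}$. ■

### 2.4. Algorithmic aspect

**Theorem 2.4.1** *For graphs with three terminals, it is coNP-hard to decide whether the five families and the trivial inequalities describe $P(G,T)$. It is also coNP-hard to decide whether the five families are a TDI description. Both statements hold for any family of covering inequalities with right-hand sides at most 2 that contains the terminal path and terminal cycle inequalities.*

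**Proof** With three terminals, the five families have right-hand sides at most 2. For $G_\circ(R)$, both answers are positive if $R$ is locked, by Corollary 2.3.1. Both are negative if $R$ is linked, by Proposition 2.2.1(a). Apply Theorem 2.1.1. ■

Both parameters are the smallest possible. With two terminals the answer is always positive. A covering inequality with right-hand side 1 is dominated by a terminal path inequality, so that case is polynomial by [12].

**Theorem 2.4.2** *From $R$ one can build in polynomial time a graph $G$, with three terminals and $n$ other nodes, such that the following hold.*

*(A) If $R$ is locked, then $G$ has a TDI description with 0/1 coefficients and right-hand sides at most 3, and $\mathrm{xc}(G)=O(n+|E|)$.*

*(B) If $R$ is linked, then every integer system describing $P(G,T)$ has a coefficient at least $2^{n^{1/4}}$, and $\mathrm{xc}(G)\ge2^{n^{1/4}}$.*

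*Hence every class of graphs that contains the graphs in (A) and none of those in (B) is coNP-hard to recognize.*

**Proof** By adding isolated nodes to $R$, we may assume that $N=|V(R)|$ exceeds any given constant. Let $G=G_N(R)$. Then $n=N+\binom N2(N+4)\le N^3$. Part (A) is Theorem 2.3.1.

Suppose that $R$ is linked, and let $j=\lfloor(N-1)/4\rfloor$. Let $F$ be $F_j$ padded with isolated nodes, numbered so that node $N$ has coefficient $2^{j-1}$ in the facet of Lemma 2.2.1. By Lemma 2.2.2 and Proposition 2.2.1(b), every integer description has a coefficient at least $2^{j-1}$ on $p_N$.

Göös, Jain and Watson [11] give graphs $F$ on $N$ nodes with $\mathrm{xc}(VC(F))\ge2^{\Omega(N/\log N)}$. By Proposition 2.2.1(b) and (E1), this bound holds for $\mathrm{xc}(G)$. For large $N$, both bounds exceed $2^{N^{3/4}}\ge2^{n^{1/4}}$. ■

For example, take any family of valid inequalities that contains (1)–(3) and has polynomially bounded integer coefficients. The graphs in which it suffices do not form a class in NP, unless NP = coNP.

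## 3. Composition of TDI systems by 1-sums

A graph $G$ is the *$k$-sum* of $G_1=(V_1\cup T_1,E_1)$ and $G_2=(V_2\cup T_2,E_2)$ if it is their union and their common nodes form a clique $K\subseteq V_1\cap V_2$ of size $k$ in both. Let $\widetilde G_i$ be obtained from $G_i$ by adding a node $w_i$ adjacent to all of $K$, and a new terminal adjacent to $w_i$.

For $k=1$ these are the pieces used in [16]. In that case we write $K=\{u\}$ and assume, as there, that $u$ is not adjacent to a terminal.

### 3.1. Structural properties

**Lemma 3.1.1** *A set $S\subseteq V$ is a separator of a $k$-sum $G$ if and only if, for some $\{i,j\}=\{1,2\}$, the set $S\cap V_i$ is a separator of $\widetilde G_i$ and $(S\cap V_j)\cup\{w_j\}$ is a separator of $\widetilde G_j$.*

**Proof** If $S$ is a separator, the clique $K\setminus S$ is connected in $G-S$ to at most one terminal. Choose $i$ such that it is connected to no terminal of $T_i$.

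Conversely, the two conditions exclude paths between distinct terminals inside $G_1-S$ or $G_2-S$. They also exclude paths from $T_i$ to $K\setminus S$, and hence from $T_1$ to $T_2$. A path that leaves a piece and returns to it can be shortcut through $K$. ■

Call a covering inequality $ax\ge\beta$ *irreducible* if it belongs to every $a$-packing of value at least $\beta$. Let $\Sigma(G)$ be the set of irreducible inequalities.

Every TDI description contains $\Sigma(G)$, as one sees by taking $c=a$. Conversely, $\Sigma(G)$ is a TDI description, by induction on $c(V)$. Indeed, if $\tau(c)\ge1$ and $cx\ge\tau(c)$ is not irreducible, then some $c$-packing of value $\tau(c)$ uses only smaller coefficient vectors. So $\Sigma(G)$ is the unique minimal TDI description. It is finite by Schrijver [19].

Now let $k=1$. Each member $ax\ge\beta$ of $\Sigma(\widetilde G_i)$ satisfies
$$a(w_i)\le\min\{a(u),\beta\}, \tag{7}$$
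since otherwise it would remain valid after decreasing $a(w_i)$ by one.

The *composed system* of $G$ contains the members of $\Sigma(\widetilde G_1)$ and $\Sigma(\widetilde G_2)$ that do not involve $w_1$ or $w_2$. For each pair of members $a^ix\ge\beta_i$ of $\Sigma(\widetilde G_i)$, $i=1,2$, with $d_i=a^i(w_i)>0$, it also contains the *mixed inequality* of [16],
$$\sum_{i=1}^2\frac1{d_i}\sum_{v\in V_i}a^i(v)x(v)-x(u)\ \ge\ \frac{\beta_1}{d_1}+\frac{\beta_2}{d_2}-1, \tag{8}$$
scaled to coprime integers. The integer scaling matters, since every rational system becomes TDI when its rows are divided by a suitable integer.

By Lemma 3.1.1, every separator of $G$ extends to separators of the two pieces with $x(w_1)+x(w_2)=1-x(u)$. Together with (7), this shows that (8) is a covering inequality. By [16, Theorem 3.2.2], the composed system and the trivial inequalities describe $P(G,T)$.

### 3.2. Composition of systems

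We say that $G_i$ is *unit* at $u$ if every member of $\Sigma(\widetilde G_i)$ has coefficient 0 or 1 on $w_i$.

Let $\Theta_m$ consist of $u$, a terminal $t$, and nodes $v_1,\dots,v_m$ adjacent to both. Thus $\Theta_2$ is a 4-cycle. If $G_2=\Theta_m$, then by (E3) the system $\Sigma(\widetilde G_2)$ consists of the $m$ inequalities $x(w_2)+x(u)+x(v_j)\ge1$. So $\Theta_m$ is unit.

**Theorem 3.2.1** *The following statements about $G_1$ are equivalent.*

*(i) $G_1$ is unit at $u$.*

*(ii) The composed system is a TDI description for every $G_2$ that is unit at $u$.*

*(iii) The composed system is a TDI description for $G_2=\Theta_2$.*

*Moreover, if a member of $\Sigma(\widetilde G_1)$ has coefficient $D$ on $w_1$, then every TDI description of the 1-sum of $G_1$ and $\Theta_m$ has at least $\binom{D+m-1}{D}$ inequalities.*

**Proof** (i) ⇒ (ii). Let $c\in\mathbb Z_+^V$. Let $A_i$, $B_i$ and $C_i$ be the least weights of a set $S\subseteq V_i\setminus\{u\}$ such that $S\cup\{u\}$, $S\cup\{w_i\}$ and $S$, respectively, is a separator of $\widetilde G_i$. Then $A_i\le B_i\le C_i$, and by Lemma 3.1.1,
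$$\tau:=\tau(c)=\min\{c(u)+A_1+A_2,\ B_1+C_2,\ C_1+B_2\}.$$
In $\widetilde G_i$, give $u$ a weight $\lambda_i$ and $w_i$ a weight $\mu$, and keep the other weights. The optimum becomes $\min\{A_i+\lambda_i,\ B_i+\mu,\ C_i\}$. There are two cases.

*Case 1: $\tau\le B_1+B_2$.* Take $\mu=0$ and integers $0\le\lambda_i\le B_i-A_i$ such that
$$\lambda_1+\lambda_2=\tau-A_1-A_2\le c(u).$$
Optimal packings from $\Sigma(\widetilde G_i)$ have values $A_i+\lambda_i$ and do not involve $w_i$. Their union is a $c$-packing of value $\tau$.

*Case 2: $\tau>B_1+B_2$.* Take $\mu=\tau-B_1-B_2$ and $\lambda_i=B_i-A_i+\mu$. Since $B_i+\mu\le C_i$, the optimum in $\widetilde G_i$ is $B_i+\mu$, and it is attained by a separator containing $w_i$. By complementary slackness, an optimal packing from $\Sigma(\widetilde G_i)$ saturates $w_i$. As $G_i$ is unit, exactly $\mu$ of its members involve $w_i$.

Pair these members across the two packings, and replace each pair by its inequality (8). If scaling divides (8) by an integer, take that many copies. The load on $u$ is at most
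$$\lambda_1+\lambda_2-\mu=\tau-A_1-A_2\le c(u).$$
So we have a $c$-packing, of value $(B_1+\mu)+(B_2+\mu)-\mu=\tau$.

The implication (ii) ⇒ (iii) is immediate. For the rest, let $G_2=\Theta_m$. For $e\in\mathbb Z_+^V$, let $e^\flat$ be the vector on $V_1\cup\{w_1\}$ that agrees with $e$ on $V_1$ and has $e^\flat(w_1)=\sum_je(v_j)$.

**Claim 1** *If $e^\flat x\ge\beta$ belongs to $\Sigma(\widetilde G_1)$, then $ex\ge\beta$ belongs to $\Sigma(G)$.*

*Proof of Claim 1.* A minimal separator of $G$ contains all the nodes $v_j$ or none of them. Deleting all of them has the same effect as deleting $w_1$ in $\widetilde G_1$. So an inequality $fx\ge\gamma$ with $f\ge0$ is valid for $G$ if and only if $f^\flat x\ge\gamma$ is valid for $\widetilde G_1$.

Thus any $e$-packing of value at least $\beta$ yields an $e^\flat$-packing of the same value. By irreducibility, it has a member $fx\ge\beta$ with $f^\flat=e^\flat$. Since $f\le e$, we get $f=e$. ◊

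There are $\binom{D+m-1}{D}$ ways to distribute $D$ over $v_1,\dots,v_m$, which gives the lower bound. If $D\ge2$ and $m=2$, one of the resulting inequalities involves both $v_1$ and $v_2$. No inequality of the composed system does so. This proves (iii) ⇒ (i). ■

### 3.3. Algorithmic aspect

**Corollary 3.3.1** *(a) Given a 1-sum with four terminals, it is coNP-hard to decide whether its composed system is a TDI description, even if $G_2$ is a 4-cycle.*

*(b) For every $D$ there is a fixed graph $G_1$ whose 1-sum with $\Theta_m$ has a polytope with $O(m)$ facets, although every TDI description has $\Omega(m^D)$ inequalities.*

**Proof** Let $N=4j+1$ with $j\ge2$. Obtain $G_1$ from $G_N(R)$ by deleting the edge $t_1p_N$, and let $u=p_N$. All neighbours of $u$ in $G_1$ have colour 2. So the conditions defining the separators of $\widetilde G_1$ are those of $G_N(R)$, with $x(p_N)$ replaced by $x(u)+x(w_1)$. The optimum in $\widetilde G_1$ is then the optimum in $G_N(R)$ when $p_N$ has weight $\min\{c(u),c(w_1)\}$.

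If $R$ is locked, the same replacement in (1)–(3) gives a TDI description of $\widetilde G_1$ with 0/1 coefficients. It contains $\Sigma(\widetilde G_1)$, so $G_1$ is unit.

Suppose that $R$ is linked. The face $x(u)=0$ of the polytope of $\widetilde G_1$ is the polytope of $G_N(R)$, with $w_1$ in the role of $p_N$. As in the proof of Theorem 2.4.2, some member of $\Sigma(\widetilde G_1)$ has coefficient at least $2^{j-1}$ on $w_1$.

Now apply Theorem 3.2.1. For (a), take $j=2$. For (b), let $R$ consist of the two edges $\hat p\hat s$ and $\hat r\hat q$, and take $j\ge2$ with $2^{j-1}\ge D$. The composed system has at most $m|\Sigma(\widetilde G_1)|$ inequalities, which bounds the number of nontrivial facets. ■

## 4. Composition of polyhedra by $k$-sums

We now allow a composition to use arbitrary inequalities and additional variables, and ask how large it must be.

### 4.1. Upper bounds

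**Theorem 4.1.1** *Let $G$ be a $k$-sum of $G_1$ and $G_2$, and let $\xi=\mathrm{xc}(\widetilde G_1)+\mathrm{xc}(\widetilde G_2)$. Then $\mathrm{xc}(G)\le2^{k+1}(\xi+1)$. If $|T|\le3$, then $\mathrm{xc}(G)\le\xi+O(|V|+|E|)$.*

**Proof** Fix $S\cap K$ and the index $i$ of Lemma 3.1.1. The convex hull of the corresponding separators is, up to fixed coordinates, a product of faces of the polytopes of the two pieces. There are $2^{k+1}$ choices, so (E1) and (E2) give the first bound.

If $|T|\le3$, we may assume that $|T_1|\le1$. If $T_1=\emptyset$, then $P(G,T)$ is the product of a cube and the face $x(w_2)=1$ of the polytope of $\widetilde G_2$.

Let $|T_1|=1$. The separators for which $K\setminus S$ is connected to no terminal of $T_2$ span the product of a cube and the face $x(w_2)=0$. Any other separator meets all paths from $K\cup\{t\}$ to $T\setminus\{t\}$, for some $t\in T_2$. Conversely, such a set is a separator: if $T\setminus\{t\}$ has two terminals, they lie in different pieces, so each path between them meets $K$. These sets are the separators of the two-terminal graph obtained by joining $t$ to $K$ and identifying the other terminals. Apply (E2) and (E3). ■

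### 4.2. Lower bounds

Let $K=\{u_1,\dots,u_k\}$, and let $\mathcal A_d$ be the family of its nonempty subsets of size at most $d$, so that $|\mathcal A_d|\le k^d$. For $Z\subseteq K$, define $\chi^Z\in\{0,1\}^{\mathcal A_d}$ by $\chi^Z(A)=1$ if and only if $A\subseteq Z$. Put
$$M_d=\mathrm{conv}\{\chi^Z:Z\subseteq K\},\qquad M_{d,j}=\mathrm{conv}\{\chi^Z:|Z|=j\}.$$

**Theorem 4.2.1** ([13, 14]) *We have $\mathrm{xc}(M_2)\ge1.5^k$. For $d=2\lfloor\sqrt k\rfloor+2$, we have $\mathrm{xc}(M_d)\ge2^{k-O(\sqrt k\log k)}$.*

The first bound is that of Kaibel and Weltge [13] for the correlation polytope. For the second, let $\mathcal Q$ be the set of multiples of $\lceil\sqrt k\rceil$ in $\{0,\dots,k\}$. Kwan, Sauermann and Zhao [14, proof of Theorem 3.1] show that the matrix with entries
$$\prod_{\ell\in\mathcal Q}(|Z\cap Z'|-\ell)^2,\qquad Z,Z'\subseteq K,$$
has nonnegative rank at least $2^{k-O(\sqrt k\log k)}$. For fixed $Z'$, the entry is a nonnegative polynomial of degree at most $d$ in the incidence vector of $Z$. It is therefore the slack of $\chi^Z$ in a valid inequality for $M_d$. By Yannakakis' theorem [21], the nonnegative rank is at most $\mathrm{xc}(M_d)+1$.

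We split $M_{d,j}$ into two easy parts. One is a selection problem in the sense of Rhys [18]. The other counts the deleted nodes of $K$ by means of a bipartite matching.

**The graph $G_1$.** It consists of the clique $K$, a terminal $t_4$, and a node $z_A$ for each $A\in\mathcal A_d$. Node $z_A$ is adjacent to $t_4$ and to the nodes of $A$.

**The graph $G_2$.** Fix $0\le j\le k$. Take the complete bipartite graph between $\{a_1,\dots,a_k\}$ and $k-j$ other vertices, and add a pendant edge $y_i=a_ib_i$ for each $i$. Replace each vertex other than the $b_i$, say of degree $\delta$, by a path on $2\delta-1$ vertices. Attach its $\delta$ old edges to the vertices in odd positions, one to each. The resulting graph $H$ is bipartite and has $O(k^2)$ edges. Give the old edges colour 2, and the edges of each new path the colours 1 and 3 alternately. This is a proper edge colouring.

Call a matching of $H$ *full* if it covers every vertex, except possibly some $b_i$. A matching that covers a new path uses exactly one of the old edges attached to it, and any one of them can be chosen. Hence a full matching contains exactly $j$ of the edges $y_i$, and any $j$ of them can occur.

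Graph $G_2$ consists of the clique $K$, the line graph of $H$, the edges $u_iy_i$, and a node $y_0$ of colour 1 adjacent to all of $K$. Each coloured node is joined to the terminal $t_1$, $t_2$ or $t_3$ of its colour.

Let $G_{d,j}$ be the $k$-sum of $G_1$ and $G_2$. It has four terminals and $O(k^d+k^2)$ nodes.

**Lemma 4.2.1** *We have $\mathrm{xc}(\widetilde G_1)=O(dk^d+k^2)$ and $\mathrm{xc}(\widetilde G_2)=O(k^2)$.*

**Proof** The first bound is (E3). In $\widetilde G_2$, every nonterminal node outside $K$ has one of four colours. A set is a separator exactly when the kept edges of $H$ form a matching, and all kept coloured neighbours of kept nodes of $K$ have a common colour $\ell$.

Fix $\ell$, $x(y_0)$ and $x(w_2)$. Besides the matching condition, at most two conditions remain. If $\ell\ne2$, then $u_i$ and $y_i$ are not both kept. If $y_0$ or $w_2$ is kept and has a colour other than $\ell$, then all of $K$ is deleted.

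View $u_i$ as a new edge of $H$, pendant at $b_i$ if $\ell\neq2$ and isolated otherwise. The kept sets then span a face of the matching polytope of a bipartite graph with $O(k^2)$ edges. There are 16 cases, and (E2) applies. ■

**Lemma 4.2.2** *Polytope $M_{d,j}$ is an affine image of a face of the polytope of $G_{d,j}$.*

**Proof** We take four faces in succession.

1. Set $x(y_0)=0$. Every kept node of $K$ is now connected to $t_1$. So $x(u_i)+x(y_i)\ge1$ for all $i$, and $z_A$ can be kept only if $A\subseteq Z$, where $Z=S\cap K$.
2. At each vertex of $H$, at most one edge is kept. Impose equality except at the $b_i$. The kept edges now form a full matching.
3. Impose $x(u_i)+x(y_i)=1$ for all $i$. Then $|Z|=j$.
4. At most $\sum_{i=1}^d\binom ji$ nodes $z_A$ can now be kept. Impose equality.

At each vertex of the last face, $1-x(z_A)=\chi^Z(A)$ for all $A\in\mathcal A_d$.

Conversely, let $|Z|=j$. Keep $y_0$, the nodes of $K\setminus Z$, the nodes $z_A$ with $A\subseteq Z$, and a full matching containing the edges $y_i$ with $u_i\in Z$. The remaining nodes form a separator that lies on this face. ■

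**Theorem 4.2.2** *For every $k\ge2$ there are $k$-sums with four terminals of each of the following kinds.*

*(a) $|V|$, $\mathrm{xc}(\widetilde G_1)$ and $\mathrm{xc}(\widetilde G_2)$ are $O(k^2)$, and $\mathrm{xc}(G)\ge 1.5^k/(k+1)-1$.*

*(b) $|V|$, $\mathrm{xc}(\widetilde G_1)$ and $\mathrm{xc}(\widetilde G_2)$ are $2^{O(\sqrt k\log k)}$, and $\mathrm{xc}(G)\ge2^{k-O(\sqrt k\log k)}$.*

**Proof** Polytope $M_d$ is the convex hull of $M_{d,0},\dots,M_{d,k}$. By (E1), (E2) and Lemma 4.2.2, some $j$ satisfies
$$\mathrm{xc}(G_{d,j})\ \ge\ \mathrm{xc}(M_{d,j})\ \ge\ \frac{\mathrm{xc}(M_d)}{k+1}-1 .$$
Take $d=2$ for (a) and $d=2\lfloor\sqrt k\rfloor+2$ for (b), and apply Theorem 4.2.1 and Lemma 4.2.1. ■

Thus, for $\varepsilon>0$, the first bound of Theorem 4.1.1 cannot be improved to $(2-\varepsilon)^k$ times a polynomial in $\xi$ and $|V|$.

## 5. Conclusion

The results of [16] meet a limit in each of the three directions considered here. Recognizing when the known inequalities suffice is hard from three terminals and right-hand side 2 on. Total dual integrality survives the 1-sum of two unit pieces, and fails when any other piece is summed with a 4-cycle. For $k$-sums with four terminals, enumerating the subsets of the clique is essentially optimal in the worst case.

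Some questions remain. Our hardness results exclude polynomially verifiable certificates that the five families suffice, unless NP = coNP, but they do not exclude a characterization by forbidden minors. The reduction needs terminal cycles, and we do not know the complexity of recognition for star tree and clique star inequalities alone. Finally, Theorem 3.2.1 does not classify all the partners with which a given non-unit piece composes to a TDI system.
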